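# Exact Nash Equilibria for Decentralized Planning at Optimal Cost per Iteration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local search in a decentralized POMDP aims for a Nash equilibrium. Banerjee and Kraemer proposed to reach one by minimizing regret at the nodes of policy trees, at a cost per iteration exponential in the joint observation space. Their algorithm can stop at a policy that is not an equilibrium. We use an exact decomposition of regret along the same nodes, and compute it for agent $i$ in time $\max(|A_i||\Omega_i|,|\Omega_{-i}|)^T$, up to polynomial factors. The standard exact method takes the *product* of these two terms. Under the Strong Exponential Time Hypothesis, neither term can be improved in general. For large teams with small action sets we go further, removing a constant fraction of the exponent of the joint observation space. The resulting algorithm always stops at an exact pure Nash equilibrium, in singly exponential total time. We also prove that finding any Nash equilibrium, pure or mixed, is complete for exponential time.

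**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems; F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Dec-POMDPs, Regret, Nash equilibrium, Fine-grained complexity

## INTRODUCTION

A decentralized partially observable Markov decision process (Dec-POMDP) describes a team whose members act on private observations. Optimal planning in this model is NEXP-complete [4], so local search methods settle for a Nash equilibrium. The standard exact method, JESP [15], repeatedly computes a best response. It maintains a belief over the other agents' observation histories for every action-observation history of agent $i$. At horizon $T$ this costs about $(|A_i||\Omega_i||\Omega_{-i}|)^T$, and we know of no better worst-case bound for general Dec-POMDPs. Sampling avoids the factor $|\Omega_{-i}|^T$, but only gives approximations [13].

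Building on counterfactual regret [20], Banerjee and Kraemer [3] introduced REMIT, which runs regret matching at each node of each policy tree. An iteration costs about $|\Omega|^T=(|\Omega_i||\Omega_{-i}|)^T$. Their main theorem states that REMIT converges to a Nash equilibrium in the limit, and they leave finite termination open. We show below that the theorem fails as stated.

Regret matching in common-payoff games is now much better understood. Its clipped variant converges at polynomial rates [1, 8], and the original rule converges with alternating updates but can fail with simultaneous ones [14]. These results do not supply the missing guarantee. If the nodes are treated as players, only deviations at a single node are ruled out. If whole trees are treated as strategies, the game is doubly exponential.

We give an algorithm, SWEEP, that always terminates at an exact equilibrium. It keeps the outer loop of JESP, but replaces the product in the cost of an iteration by a maximum. An iteration has no larger an exponential cost than REMIT's when $|A_i|\le|\Omega_{-i}|$ for all $i$, and memory is always exponential in the observation spaces alone. With $k$ agents that each have $o$ actions and $o$ observations, the exponent of $o^T$ falls from $k+1$ for JESP and $k$ for REMIT to at most $\max(2,(2k+1)/3)$. We then prove lower bounds on both the cost of an iteration and the total time.

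Our method is a sparse form of Yates's algorithm [19]. The device that saves memory follows [5], and the device for large teams is related to the evaluation of Kronecker powers of tensors [6]. In poker, special payoff structure has been used to speed up similar computations [9, 11]. Here the Markov property supplies such structure in every Dec-POMDP.

## BACKGROUND

### Dec-POMDPs

A Dec-POMDP with $k$ agents consists of:

- a finite state set $S$ with an initial distribution $b_0$;
- joint actions $A=\times_iA_i$ and joint observations $\Omega=\times_i\Omega_i$;
- probabilities $P(s',\omega|s,a)$ of the next state and joint observation;
- a common reward $R(s,a)\in[0,1]$.

The tables are given explicitly, and their entries are integer multiples of $1/D$. The horizon $T$ is given in unary. The notation $O^*$ hides factors polynomial in $T$ and in the bit size of the tables. The subscript $-i$ refers to all agents other than $i$, and we write

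$$m_i=|A_i||\Omega_i|,\qquad w_i=|\Omega_{-i}|.$$

A pure policy $\pi_i$ is a tree. Its nodes are the sequences of fewer than $T$ observations, and each node $n_i$ carries an action $\pi_i(n_i)$. Sequences of length $T$ are called leaves. A randomized policy is a distribution over such trees. The expected total reward of a joint policy is $u(\pi)\in[0,T]$.

### Equilibria and Regret

The regret of agent $i$ at $\pi$ is

$$\rho_i(\pi)=\max_{\pi_i'}u(\pi_i',\pi_{-i})-u(\pi).$$

The joint policy is an $\epsilon$-Nash equilibrium if every $\rho_i(\pi)\le\epsilon$, and a Nash equilibrium if every $\rho_i(\pi)=0$. The average overall regret of a sequence $\pi^1,\dots,\pi^\tau$ is

$$R_i^\tau=\frac1\tau\max_{\pi_i'}\sum_{l=1}^{\tau}\big(u(\pi_i',\pi^l_{-i})-u(\pi^l)\big)\le\frac1\tau\sum_{l=1}^{\tau}\rho_i(\pi^l).\tag{1}$$

## MATRIX PRODUCT REPRESENTATION OF DEC-POMDPS

Let $P_{a,\omega}$ be the matrix with entries $P(s',\omega|s,a)$, and let $R_a$ be the diagonal matrix with entries $R(s,a)$. Define

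$$M(a,\omega)=\begin{pmatrix}P_{a,\omega}&R_aP_{a,\omega}\\0&P_{a,\omega}\end{pmatrix},\qquad \beta=(b_0,\ 0),\qquad\gamma=\begin{pmatrix}0\\ \mathbf 1\end{pmatrix}.$$

The upper right block of a product of these matrices is a sum with one term for the reward of each step. Hence

$$\beta\,M(a^1,\omega^1)\cdots M(a^T,\omega^T)\,\gamma\tag{2}$$

is the expectation, under the actions $a^1,\dots,a^T$, of the total reward times the indicator of observing $\omega^1,\dots,\omega^T$. For a pure $\pi$, summing (2) over all observation sequences, with the actions that $\pi$ prescribes, gives $u(\pi)$.

Fix an agent $i$ and pure policies $\pi_{-i}$. A *history* of $i$ is a word over the alphabet $X_i=A_i\times\Omega_i$. For $h\in X_i^T$, let $v(h)$ be the sum of (2) over the other agents' observation sequences, where $i$'s actions and observations come from $h$ and the others follow $\pi_{-i}$. Let $h(n_i)$ be the history that $\pi_i$ produces on the way to $n_i$. Then

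$$u(\pi_i,\pi_{-i})=\sum_{\text{leaves }n_i}v(h(n_i)).\tag{3}$$

This is the sequence form of the payoff [2]. The vector $v$ has $m_i^T$ entries, each a sum of $w_i^T$ terms. We will compute all of them without enumerating these $(m_iw_i)^T$ terms.

## EXACT REGRET DECOMPOSITION IN A TREE

The node regret of [3] measures the gain from changing the action at one node while the rest of the tree stays fixed. This does not bound the overall regret. Take $T=2$ and an agent with one observation, whose partners have no effect. The state remembers the first action $a$, and the second action $a'$ earns $G(a,a')$. Consider

$$G_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad G_2=\frac1{10}\begin{pmatrix}8&6&0\\6&3&0\\0&0&10\end{pmatrix}.$$

With $G_1$, all node regrets vanish at REMIT's uniform starting policy. It terminates with value $1/2$, although the agent could earn $1$ by itself. This contradicts Theorems 1–3 of [3].

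The failure does not depend on ties. With $G_2$, the row and column means are $14/30$, $9/30$ and $10/30$, and the overall mean is $11/30$. Both nodes therefore move to the first action. Every change at a single node now loses, so REMIT stays at value $0.8$ forever.

We instead measure each action against the best continuation. Set $U(h)=v(h)$ for $|h|=T$, and for shorter histories

$$U(h)=\max_{a_i}\sum_{\omega_i}U(h\,a_i\omega_i).\tag{4}$$

The *exact node regret* is

$$\rho_i(n_i)=U(h(n_i))-\sum_{\omega_i}U(h(n_i\omega_i))\ \ge0.$$

The identity in the next theorem is a form of the performance difference lemma [12]. The new part is the cost (proof in appendix).

**Theorem 1.** *For every pure joint policy $\pi$ and agent $i$,*

$$\rho_i(\pi)=\sum_{\text{nodes }n_i}\rho_i(n_i).$$

*All node regrets of $i$, and a pure best response to $\pi_{-i}$, can be computed exactly and deterministically in time*

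$$O^*\big(\max(m_i,w_i)^T\big),$$

*using working memory $O^*\big(\min(m_i,w_i)^T+|\Omega_i|^T\big)$.*

In a large team, $w_i$ is the dominant term. If the other agents have few actions, even their joint observation histories need not be enumerated (proof in appendix).

**Theorem 2.** *Suppose every agent has $o\ge2$ observations and $o^c$ actions, where $c\ge0$ is real. Then the outputs of Theorem 1 can be computed in time $O^*(o^{ET})$, where*

$$E=\max\Big\{1+c,\ \ k-\frac{k-1}{2+c}\Big\}.$$

Algorithm 1 uses whichever procedure is faster. The agents compute in parallel, but unlike in REMIT, only one of them changes its tree in each iteration.

**Algorithm 1** SWEEP

1. Choose any pure joint policy $\pi^1$, and set $\tau\leftarrow1$.
2. For each agent $i$, compute the node regrets at $\pi^\tau$ and a best response $\pi_i'$.
3. If the termination condition holds, return $\pi^\tau$.
4. Choose an agent $i$ with the largest sum of node regrets.
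5. Set $\pi^{\tau+1}\leftarrow(\pi_i',\pi^\tau_{-i})$ and $\tau\leftarrow\tau+1$, and go to line 2.

**Termination Condition.** *$\rho_i(n_i)=0$ for every agent $i$ and node $n_i$.*

The following theorem replaces the convergence theorem of [3] (proof in appendix). Finite termination follows from the monotonicity argument of [15].

**Theorem 3.** *On every Dec-POMDP, SWEEP meets the Termination Condition within $TD^{T+1}+1$ iterations and returns an exact pure Nash equilibrium. Each iteration takes time*

$$O^*\Big(\max_i\,\max(|A_i||\Omega_i|,|\Omega_{-i}|)^T\Big),$$

*or the time in Theorem 2 when that applies and is smaller. Moreover, $R_i^\tau\le T/\tau$ for all $i$ and $\tau$, and one of the first $\lceil T/\epsilon\rceil$ iterates is an $\epsilon$-Nash equilibrium.*

Table 1 compares the costs. Its entries come from the worst-case bounds, not from experiments.

| Problem | Agents | Actions each | Observations each | JESP | REMIT | SWEEP |
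|---|---|---|---|---|---|---|
| Broadcast channel | 2 | 2 | 2 | 8 | 4 | 4 |
| Dec-Tiger | 2 | 3 | 2 | 12 | 4 | 6 |
| Box pushing | 2 | 4 | 5 | 100 | 25 | 20 |
| Any binary model | 3 | 2 | 2 | 16 | 8 | 4 |
| Any binary model | 10 | 2 | 2 | 2048 | 1024 | 128 |

Table 1: The base $B$ in the cost $O^*(B^T)$ of one iteration. Only JESP and SWEEP guarantee an equilibrium.

## LOWER BOUNDS

We use the Strong Exponential Time Hypothesis (SETH) in the following form, which is equivalent to the usual one by sparsification [7, 10]. Call a CNF formula *$\Delta$-sparse* if each clause has at most $\Delta$ literals and each variable occurs at most $\Delta$ times. SETH says that for every $\delta>0$ there is a $\Delta$ such that satisfiability of $\Delta$-sparse formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

**Theorem 4.** *Assume SETH and fix $\delta>0$. In each case below, no algorithm running in the stated time can find a Nash equilibrium, or decide whether $\rho_1(\pi)=0$ for a given pure $\pi$.*

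*(i) Time $O^*(m_1^{(1-\delta)T})$, where $|A_1|\ge2$ and $|\Omega_1|\ge1$ are any fixed powers of two, and the other agents have no effect.*

*(ii) Time $O^*(w_1^{(1-\delta)T})$, where $k\ge3$ is fixed, agent 1 has two actions and one observation, and every other agent has $o$ observations and $o^c$ actions. Here $o\ge2$ is any fixed power of two, and $c$ is a constant depending only on $\delta$.*

Duplicate actions and unused observations can be added freely. So, for these sizes, the base in Theorem 1 is the best possible function of $|A_i|$, $|\Omega_i|$ and $|\Omega_{-i}|$. For two agents the term $w_i^T$ is simply the size of the partner's tree.

In particular, the regret of agent $i$ can be computed within REMIT's budget $O^*(|\Omega|^T)$ precisely when $|A_i|\le|\Omega_{-i}|$. Part (ii) also shows that the fraction of the exponent saved in Theorem 2, about $1/(2+c)$ for large teams, must tend to zero as $c$ grows.

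The authors of [3] remark that finding some equilibrium should be easier than finding the best one. The next theorem identifies the complexity of the easier problem, without any hypothesis. Both lower bounds are proved in the appendix.

**Theorem 5.** *A pure Nash equilibrium can be found in deterministic exponential time. Conversely, let $L$ be any language in EXP. From an input $z$ one can construct, in polynomial time, a two-agent Dec-POMDP with binary actions and observations, together with a node of agent 1. In every Nash equilibrium, pure or mixed, the action at this node is $1$ if $z\in L$ and $0$ otherwise.*

The exponential cost is therefore not just the cost of writing down the trees. Determining a single action is already EXP-hard.

## CONCLUSIONS

Regret in a Dec-POMDP decomposes exactly along the nodes of a policy tree. It can be computed at the cost of the larger of two history spaces rather than their product. This gives guaranteed termination at an exact equilibrium, with a base per iteration that is optimal under SETH, for a problem that is complete for exponential time.

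Two quantitative questions remain. We do not know whether the exponent in Theorem 2 is optimal for fixed $c$ and large $k$. We also do not know the best base for the total running time, since our iteration bound depends on $D$.

## APPENDIX

### PROOF OF THEOREM 1

Write $X=X_i$, $m=m_i$, $w=w_i$ and $o=|\Omega_i|$. By backward induction, $U(h)$ is the largest sum of $v$ over the leaves of a subtree placed at $h$. So by (3), $U(\emptyset)$ is the best-response value, and maximizers in (4) form a best response. The sum of the node regrets telescopes to $U(\emptyset)-u(\pi)$, which proves the identity.

To compute $v$, we pair the *past* of the other agents with the *future* of agent $i$. For $n\in\Omega_{-i}^t$ and $\sigma\in X^{T-t}$, define a vector $W(n,\sigma)$ as follows. If $t=T$, then $W(n,\emptyset)=\gamma$. Otherwise, for a letter $x=(a_i,\omega_i)$,

$$W(n,x\sigma')=\sum_{\omega_{-i}}M\big((a_i,\pi_{-i}(n)),(\omega_i,\omega_{-i})\big)\,W(n\omega_{-i},\sigma').\tag{5}$$

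**Lemma 6.** *We have $v(h)=\beta W(\emptyset,h)$ for all $h\in X^T$. Stage $t$ of (5) takes time $O^*(w^tm^{T-t})\le O^*(\max(m,w)^T)$.*

**Proof:** Expanding (5) from $t=0$ to $T$ gives the sum that defines $v(h)$. Stage $t$ has $w^tm^{T-t}$ entries, each needing $w$ matrix-vector products in dimension $2|S|$. All numbers are multiples of $D^{-(T+2)}$ and at most $T$, so they have polynomially many bits. □

It remains to arrange the computation within the memory bound.

*Case $m\le w$.* Traverse the sequences $n$ depth first. At $n$, accumulate the table $W(n,\cdot)$ one child at a time, discarding each child's table after use. The time is as in Lemma 6, and the stack holds $O^*(m^T)$ numbers. Then evaluate and store all of $U$, in time and memory $O^*(m^T)$.

*Case $m>w$.* Let $\ell$ be the largest integer with $m^\ell\le w^T$, so $0\le\ell<T$. Fix a suffix $y\in X^{T-\ell}$, and run (5) only for the histories that end in $y$. A stage $t\ge\ell$ now has $w^t\le w^T$ entries. A stage $t<\ell$ has $w^tm^{\ell-t}\le m^\ell\le w^T$ entries. We thus obtain the vector $(v(hy))_{h\in X^\ell}$ in time and memory $O^*(w^T)$. There are $m^{T-\ell}<m^{T+1}/w^T$ suffixes, so all these runs together take time $O^*(m^T)$.

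Now traverse the words $y$ of length at most $T-\ell$ depth first, computing the vector $(U(hy))_{h\in X^\ell}$ at each. At full length it comes from the run just described. At a shorter word it comes from applying (4) to each coordinate. The stack holds $O(T)$ vectors of length at most $w^T$. At the end we know $U$ on $X^\ell$, and (4) gives it on all shorter histories.

Every value $U(h)$ is produced at some point. Recording the $O^*(o^T)$ values along $\pi_i$ gives the node regrets.

We also know the top $\ell$ levels of a best response, and hence the $o^\ell$ histories $h\in X^\ell$ that it produces. Repeat the traversal, and for these $h$ only, carry with $U(hy)$ a subtree that attains it. At a word of length $j$, these subtrees have total size $O^*(o^{T-j})$. The extra memory is $O^*(o^T)$, and the extra time is $O^*(\sum_jm^jo^{T-j})\le O^*(m^T)$. □

### PROOF OF THEOREM 2

Here $m=o^{1+c}$ and $w=o^{k-1}$. Put $r=\lfloor T/(2+c)\rfloor$ and $t=T-r$, so that $m^r\le o^t$. We compute stage $t$ of (5) directly, skipping the deeper stages.

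Words $y_j\in X_j^r$, one for each agent, specify $r$ joint actions and observations. Tabulate

$$K(y_1,\dots,y_k)=M(a^1,\omega^1)\cdots M(a^r,\omega^r)\,\gamma.$$

This table has $m^{kr}\le o^{kt}$ entries. For $n_j\in\Omega_j^t$, let $Y_j(n_j)$ be the set of $o^r$ words produced by the subtree of $\pi_j$ at $n_j$. Each agent's actions depend only on its own observations, so expanding (5) gives

$$W(n,y_i)=\sum_{y_{-i}\in\prod_{j\ne i}Y_j(n_j)}K(y_i,y_{-i}).$$

Perform this sum one agent at a time. The step for agent $j$ replaces the index $y_j$ by the index $n_j$, and each new entry is a sum of $o^r$ old entries. Every intermediate table has $k$ indices, each with at most $o^t$ values. The total time is therefore $O^*(o^{kt+r})$.

Continue with (5) for the stages $s<t$. Their sizes $w^sm^{T-s}$ are monotone in $s$, so they are at most

$$\max(m^T,w^tm^r)\le\max(m^T,o^{kt}).$$

Evaluating (4) costs $O^*(m^T)$. Finally,

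$$kt+r=kT-(k-1)r\le\Big(k-\frac{k-1}{2+c}\Big)T+(k-1),$$

and the factor $o^{k-1}$ is bounded by the size of the model. □

### PROOF OF THEOREM 3

Node regrets are nonnegative, so by Theorem 1 the Termination Condition holds exactly at Nash equilibria. At any other iterate,

$$u(\pi^{\tau+1})-u(\pi^\tau)=\max_i\rho_i(\pi^\tau)>0.$$

The value of a pure joint policy is a sum of products, each of one initial probability, at most $T-1$ transition probabilities and one reward. It is thus a multiple of $D^{-(T+1)}$ in $[0,T]$, which bounds the number of iterations.

Summing the displayed equation gives $\sum_\tau\max_i\rho_i(\pi^\tau)\le T$. This yields the claim about $\epsilon$-Nash equilibria and, with (1), the bound on $R_i^\tau$. The cost of an iteration follows from Theorems 1 and 2. □

### PROOF OF THEOREM 4

We may assume $\delta\le1/2$. Take the $\Delta$ that SETH gives for $\delta/4$, and a $\Delta$-sparse formula with $\nu$ variables and $J$ clauses. We show that an algorithm as in either part would decide satisfiability in time $O^*(2^{(1-\delta/2)\nu})$, a contradiction.

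In this proof and the next, the state includes a clock and the latest joint observation, and unspecified observations are constant. Reward is paid only in the last step, and an affine rescaling puts it in $[0,1]$. Logarithms are to base two.

*Part (i).* We adapt the hidden clause construction of [16]. Let $a=|A_1|$, $o=|\Omega_1|$, $t=\lceil\nu/\log(ao)\rceil$ and $T=t+2$. The initial state contains a uniformly random clause, which is never observed.

In the first step, agent 1 quits or continues. In each of the next $t$ steps, its action assigns $\log a$ variables, and a uniformly random observation assigns $\log o$ more. The state records whether the agent quit and whether the hidden clause is satisfied. In the last step, the agent passes or claims.

Let $b=1-1/(2J)$. An agent that quit receives $b+o^{-t}/(4J)$. Otherwise, passing pays $b$, and claiming pays $1$ if the hidden clause is satisfied and $0$ if not.

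The clause is independent of the agent's history. If the formula is unsatisfiable, claiming is worth at most $1-1/J<b$ after every history, so quitting is strictly best. If it is satisfiable, the agent can play the actions of a satisfying assignment, and claim exactly when the observations complete that assignment. This earns $b+o^{-t}/(2J)$, so continuing is strictly best.

Thus the first action of any equilibrium decides satisfiability, and so does testing whether a quitting policy has zero regret. Since $(ao)^T=O(2^\nu)$, part (i) follows.

*Part (ii).* We split the variables as in [18]. Let $t=\lceil\nu/((k-1)\log o)\rceil$ and $r=\lceil\delta t/2\rceil$. Set $T=t+r+1$ and $c=\lfloor2\Delta^2/\delta\rfloor+1$. Give $t\log o$ variables to each agent $j\ne1$, adding dummy variables as needed. Its first $t$ observations are uniform and independent, and they assign these variables.

Schedule each clause in one of the next $r$ steps, so that no agent has variables in more than $c\log o$ clauses of any step. A greedy schedule works. Each agent has variables in at most $\Delta t\log o$ clauses, so it reaches its limit in at most $\Delta t/c$ steps. A clause involves at most $\Delta$ agents, so at most $\Delta^2t/c<r$ steps are unavailable to it.

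In each of these steps, an agent's action has $c\log o$ bits. It reports, for each scheduled clause involving that agent, whether its variables satisfy the clause. A flag in the state records whether every clause so far was reported satisfied by someone. In the last step, agent 1 either claims, which pays the flag, or passes, which pays $\frac12o^{-(k-1)t}$.

To enforce honest reports, the initial state secretly chooses an agent $j\ne1$ and a clause uniformly. It tracks the correct report for this pair, if there is one, and subtracts $2(k-1)Jo^t$ if the actual report is wrong. This uses polynomially many states.

A tree that misreports on some assignment incurs an expected penalty of at least $2$, whatever the others do. Replacing it by an honest tree leaves the other agents' penalties unchanged, and changes the remaining reward by at most $1$. So all reports are honest in every equilibrium.

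With honest reports, claiming is worth the fraction of satisfying assignments. Hence agent 1 strictly prefers to claim if the formula is satisfiable, and to pass otherwise. Any equilibrium therefore decides satisfiability. So does testing $\rho_1(\pi)=0$ at the policy in which the reports are honest and agent 1 passes.

Since $k\ge3$, that policy can be written down in time

$$O^*(o^T)\le O^*(2^{(1+\delta/2)\nu/2})\le O^*(2^{(1-\delta/2)\nu}).$$

Finally, $w_1^{(1-\delta)T}=O(2^{(1-\delta)(1+\delta/2)\nu})\le O(2^{(1-\delta/2)\nu})$. □

### PROOF OF THEOREM 5

The upper bound follows from Theorem 3, because $D$ can be chosen with polynomially many bits. For hardness, we question two agents about an exponentially large table, as in [4]. We must also exclude every incorrect equilibrium, as in hardness proofs for local search [17]. We first do this in an auxiliary game.

Represent an exponential-time computation for $L$ on input $z$ by a cellular automaton with local rule $f:\Gamma^3\to\Gamma$, where $|\Gamma|$ is a power of two. It runs on a ring of $N\ge4$ cells, where $N$ is a power of two and $\log N$ is polynomial in $|z|$. Row $r$ is its configuration at time $r$. Any cell of row $0$ is computable in polynomial time, and a designated bit of cell $0$ in row $N-1$ says whether $z\in L$. The *true window* at an address $(r,x)\in\{0,\dots,N-1\}^2$ consists of cells $x-1,x,x+1$ of row $r$.

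In the auxiliary game, agent $i$ chooses a counter $t_i\in\{0,\dots,N-1\}$ and a table $F_i$ from addresses to $\Gamma^3$. Writing $j$ for the other agent, put $e_i=\min(t_i,t_j+1)$. Addresses $q_1,q_2$ are drawn uniformly and independently. They form a *violation* if, for some $i$ and some $d\in\{-1,0,1\}$,

- $q_i=(r,x)$ with $1\le r\le e_i$, and $q_j=(r-1,x+d)$; and
- entry $d$ of $F_i(q_i)$ differs from $f(F_j(q_j))$, where for $r=1$ the true window replaces $F_j(q_j)$.

The common payoff is

$$g=2(e_1+e_2)-(t_1+t_2)-5N^5\cdot\mathbf 1[\text{violation}].$$

Each violating pair of addresses thus costs $5N$ in expectation.

**Lemma 7.** *In any mixed equilibrium of the auxiliary game, every strategy in either support has counter $N-1$ and true windows in rows $1,\dots,N-1$.*

**Proof:** Suppose some supported strategy $(t_i,F_i)$ is wrong in a row $r$ with $1\le r\le t_i$. Choose $r$ minimal over both agents' supports. Lower the counter of this strategy to $r-1$, and compare payoffs against any supported $(t_j,F_j)$.

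If $t_j\le r-2$, then $e_1,e_2$ and the violations do not change, and the payoff rises by at least $1$.

If $t_j\ge r-1$, then row $r$ of $F_i$ was being checked against true windows, by the minimality of $r$. At least one violation disappears. None appears, because $e_1,e_2$ do not increase. The other terms fall by at most $4N$, so the expected payoff rises by at least $N$.

The deviation is always strictly better, a contradiction. So every supported strategy is correct up to its counter, and two strategies with this property have no violations.

Now take a strategy with the smallest counter $t$ in either support, say of agent $i$. If $t<N-1$, replace it by counter $t+1$ and the true table. Every supported $t_j$ is at least $t$. Hence $e_i$ rises by $1$, $e_j$ does not fall, and there are still no violations. The payoff rises by at least $1$, again a contradiction. □

We now implement this game as a Dec-POMDP. Let $z_i$ be the bit string listing agent $i$'s counter, address and window. A polynomial-size circuit $C(z_1,z_2)$ of fan-in two computes the nonnegative integer $g+6N^5$. Let $B$ be the largest number its output bits can represent. Play has five phases, with one bit per agent written or observed in each step.

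1. Each agent writes its counter by its actions.
2. Each agent observes its own random address.
3. Each agent writes a window.
4. Agent 2 writes a copy of $z_2$. Agent 1 observes a string $y$, which equals the copy if a hidden fair coin shows heads, and is uniformly random otherwise.
5. Agent 1 writes the value of every gate of $C(z_1,y)$.

Call a gate *inconsistent* if its written value does not follow from the recorded values of its inputs. The intended payoff is

$$\mathbf 1[\text{heads}]\cdot(\text{written output})-\Lambda_1\cdot\#\{\text{inconsistent gates}\}-\Lambda_2\cdot\#\{\text{miscopied bits}\}.$$

This is a sum of $J$ terms, with $J$ polynomial, each depending on the coin and at most three bits of the play. The initial state secretly chooses one term uniformly. The state remembers the coin and the bits of that term, and the last step pays the term. This takes polynomially many states. No observation depends on the choice, so the expected reward is $1/J$ times the expected intended payoff.

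Let $p=N^{-4}2^{-|z_2|-1}$, $\Lambda_1=(B+1)/p$ and $\Lambda_2=(B+J\Lambda_1+1)/p$. These numbers have polynomially many bits.

A tree of agent 2 that miscopies at some address has expected intended payoff at most $B-p\Lambda_2<-J\Lambda_1$ against every tree of agent 1. A tree that always copies correctly earns at least $-J\Lambda_1$. So in any equilibrium, agent 2 uses only trees that always copy correctly.

Whatever agent 2 does, each pair $(q_1,y)$ occurs with probability at least $p$. A tree of agent 1 with an inconsistent gate at some such pair therefore earns at most $B-p\Lambda_1<0$. A tree with no inconsistent gates earns at least $0$ against correct copying. So agent 1 uses only trees that evaluate $C$ correctly for every $(q_1,y)$.

Phases 1–3 of a tree define a strategy of the auxiliary game. Every such strategy arises from a tree that is correct in phases 4–5. For two correct trees, the expected intended payoff is $\frac12(\mathbb E[g]+6N^5)$. Every equilibrium of the Dec-POMDP therefore induces an equilibrium of the auxiliary game.

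By Lemma 7, agent 1 writes the true window after observing the address $(N-1,0)$. The node at which it writes the designated bit of this window is the required node. □
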